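# Beyond concavity: the centered determinant Gromov-Wasserstein distance between uniform planar point clouds is computable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chiral Gromov-Wasserstein distance $\mathrm{CGW}_t$ compares planar shapes up to rotation. Its endpoint $\mathrm{DGW}=\mathrm{CGW}_0$, the determinant distance, compares them up to $SL(2)$. The published global method for these distances is approximate, and its running time is bounded only when the cost is concave, that is, for $t\ge 1/2$. We consider two centered, non-collinear clouds of $N$ equally weighted points in the plane. For rational data, we compute the squared distance and an optimal matching exactly in polynomial time, for all rational $0\le t\le 1/2$ and for each fixed rational $1/2<t\le 0.55$. We also show that the optimization landscape changes abruptly at the concavity threshold, and that the non-concave side is the simple one. For $0<t\le1/2$ the local minimizers have at most $N(N-1)$ distinct cross second-moment matrices, and this is sharp. For every $1/2<t\le 1$ there can be $N^{\Omega(\log N)}$ of them. The algorithms rest on a supermodularity property of planar optimal transport.

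## 1. Introduction

A distance between shapes should ignore a prescribed group of transformations and detect everything else, including handedness. Soubrier, Woollard, Warren and Dao Duc [1] recently obtained such distances by inserting invariant multilinear forms into the Gromov-Wasserstein construction [2]. For centered probability measures on $\mathbb R^2$, their main example is

$$\mathrm{CGW}_t(\mu,\nu)^2=\min_{\gamma\in\Pi(\mu,\nu)}\iint \Big[t\,(x\cdot x'-y\cdot y')^2+(1-t)\big(\det(x,x')-\det(y,y')\big)^2\Big]\,d\gamma(x,y)\,d\gamma(x',y'),$$

where $\Pi(\mu,\nu)$ is the set of couplings. For $0<t<1$ this is a distance between non-collinear shapes modulo $SO(2)$. At $t=0$ it is the determinant distance $\mathrm{DGW}$, with group $SL(2)$. At $t=1$ it is the inner product distance, with group $O(2)$. The triangle inequality holds for the global minimum, and only the global minimum certifies that two shapes differ. Can it be found exactly in polynomial time?

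For general metric spaces, Gromov-Wasserstein problems are NP-hard [3, 4]. For point clouds in low dimension, the cost depends only on the image of the coupling in a low-dimensional polytope $P$. Ryner, Kronqvist and Karlsson [5] used this to design a convergent cutting plane method. In [1], $P$ is approximated from inside and outside, which gives additive error $\epsilon$ in time polynomial in $N$ and $1/\epsilon$ when the cost is concave. Extracting the exact value this way can require an exponentially small $\epsilon$. For non-concave costs, [1] turns to general polynomial optimization and gives no running time.

The closest exact result is due to Bhattacharjee, Campbell and Shome [6]. They solve the planar Procrustes-Wasserstein problem, which has the same optimal couplings as $\mathrm{CGW}_{1/2}$. At this single value of $t$, only a two-dimensional projection of $P$ matters. They show that it has at most $N(N-1)$ vertices, and list them. For any other $t$, all four dimensions of $P$ matter. We will see that $P$ can have superpolynomially many vertices, so listing them is no longer an option.

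In this paper we answer the question positively for equally weighted, centered, non-collinear planar clouds, in the whole non-concave range and in part of the concave range. Section 2 introduces a relation between linear transport costs along which optimal matchings change only $O(N^2)$ times. We use it to show that the non-concave problems have optimal permutations and few local minima (Theorem 1). The bound on local minima fails for every $t>1/2$ (Theorem 2). Section 3 gives the exact algorithms (Theorem 3). They cover $\mathrm{DGW}$, and also the value $t=0.501$ used in the planar experiment of [1].

## 2. The planar problem and its structure

The statements of this section are proved in Appendix A.

**Assumption 1.** The measures $\mu=\frac1N\sum_i\delta_{x_i}$ and $\nu=\frac1N\sum_j\delta_{y_j}$ on $\mathbb R^2$ are centered, and neither is supported on a line. Points may be repeated.

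### 2.1 Complex coordinates for the second-moment matrix

For a coupling $\gamma$ let $\Sigma^\gamma=\int xy^T d\gamma$, and for a permutation $\sigma$ let $\Sigma^\sigma=\frac1N\sum_i x_iy_{\sigma i}^T$. The matrices $\Sigma^\gamma$ form the polytope $P=\operatorname{conv}\{\Sigma^\sigma\}$.

Identify $\mathbb R^2$ with $\mathbb C$. A real $2\times2$ matrix $A$ acts by $v\mapsto\alpha_Av+\beta_A\bar v$, and we write $A=(\alpha_A,\beta_A)$. Then

$$\det A=|\alpha_A|^2-|\beta_A|^2,\qquad xy^T=\tfrac12(x\bar y,\;xy),$$
$$\langle A,\Sigma\rangle:=\tfrac12\operatorname{tr}(A^T\Sigma)=\operatorname{Re}(\bar\alpha_A\alpha_\Sigma+\bar\beta_A\beta_\Sigma).$$

Set $\kappa=2t-1$ and

$$L(\alpha,\beta)=(\alpha,\kappa\beta),\qquad B(Z,\Sigma)=\langle LZ,\Sigma\rangle,\qquad q(Z)=B(Z,Z)=|\alpha_Z|^2+\kappa|\beta_Z|^2 .$$

We have $2q=t\|\cdot\|_F^2+2(1-t)\det$. Expanding the squares as in [1, Section 2.2], the cost of $\gamma$ equals

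$$2q\Big(\int xx^Td\mu\Big)+2q\Big(\int yy^Td\nu\Big)-4q(\Sigma^\gamma).\tag{1}$$

The task is therefore to compute $q^*=\max_Pq$.

Let $h(A)=\max_P\langle A,\cdot\rangle$, and let $F(A)$ be the face of $P$ where this maximum is attained. A permutation is *optimal for $A$* if $\Sigma^\sigma\in F(A)$, that is, if it maximizes $\sum_i x_i\cdot Ay_{\sigma i}$. This is a linear assignment problem.

**Lemma 1.** Under Assumption 1, $0$ is an interior point of $P$. If $\kappa\ge0$, then $(\pi^{-2}+\kappa/4)\,|\beta_\Sigma|^2\le q^*$ for all $\Sigma\in P$.

The second assertion limits how much better a reflection can fit than a rotation. Bounds of this type go back to Coppersmith and Petitjean [7].

### 2.2 Monotonicity of planar optimal transport

**Definition 1.** We write $A\prec D$ if $\det(Av,Dv)>0$ for all $v\ne0$.

This means that $(A+sD)v$ turns counterclockwise as $s$ increases, for every $v\neq0$. The relation is open, and $A\prec D$ is equivalent to $A\prec D+sA$ for any real $s$. It is not transitive, since a chain can wind around and return to its start.

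Let $J$ be the rotation by $\pi/2$, let $A$ be invertible, and put $E_v=JAvv^T$. Then $\det(Av,Dv)=2\langle D,E_v\rangle$. Hence $\{D:A\prec D\}$ is an open convex cone containing $JA$. Its dual is the cone generated by the $E_v$, namely

$$\mathcal K(A)=\{JAS:\ S\text{ symmetric positive semidefinite}\}.$$

**Lemma 2.** Let $\det A>0$. Then $A\prec D$ if and only if $\operatorname{Im}(\bar\alpha_A\alpha_D)>0$ and $\det(rA+sD)>0$ for all real $(r,s)\neq(0,0)$.

**Proposition 1.** The following hold for arbitrary points $x_1,\dots,x_N,y_1,\dots,y_N\in\mathbb R^2$.

(i) *Supermodularity.* Suppose that $A'\prec D$ and $A'\prec D'$ for all $A'$ in the parallelogram $A+[0,1]D+[0,1]D'$. Then
$$h(A)+h(A+D+D')\ge h(A+D)+h(A+D').$$

(ii) *Top and bottom of a face.* Let $\det A>0$. There are vertices $\Sigma^+(A)$ and $\Sigma^-(A)$ of $F(A)$ which are, respectively, the unique maximizer and the unique minimizer of $\langle D,\cdot\rangle$ on $F(A)$ for every $D\succ A$. For $\Sigma\in F(A)$, the matrices $\Sigma^+(A)-\Sigma$ and $\Sigma-\Sigma^-(A)$ lie in $\mathcal K(A)$, and so have nonnegative determinant.

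(iii) *Counting.* Let $A_0\prec A_1\prec\dots\prec A_m$ have positive determinants. Let $T$ be the total increase of $\arg\alpha$ along the polygonal path through them. Take $k+1$ points in order on this path such that the faces $F$ at consecutive points are disjoint. Then
$$k\le N(N-1)\Big(1+\frac T{2\pi}\Big).$$

Part (iii) is an affine version of the vertex bound of [6], which one recovers by going around the circle of rotations many times.

### 2.3 Local minimizers

**Definition 2.** A point $\Sigma\in P$ is *stable* if $F(L\Sigma)=\{\Sigma\}$.

A stable point is a vertex of $P$, so it comes from a permutation. It is a strict local maximum of $q$ on $P$.

**Theorem 1.** Suppose that Assumption 1 holds and $0\le t\le1/2$.

(a) There are at most $N(N-1)$ stable points.

(b) Let $\gamma$ be a local minimizer of the $\mathrm{CGW}_t$ cost on $\Pi(\mu,\nu)$. If $t>0$, then $\Sigma^\gamma$ is stable. If $t=0$, then $\gamma$ has the same cost as some permutation. In particular, an optimal permutation always exists.

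(c) For every $N\ge4$ and $0<t\le 1/2$, the bound in (a) is attained.

For $t=1/2$, the bound in (a) follows from [6]. For $t<1/2$ the cost is not concave, so even the existence of an optimal permutation requires an argument. The threshold $1/2$ in (a) cannot be moved.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. For every $t\in(1/2,1]$ and infinitely many $N$, there are $\mu,\nu$ satisfying Assumption 1 whose $\mathrm{CGW}_t$ cost has at least $N^{c\log N}$ strict local minimizers. Their matrices $\Sigma^\gamma$ are distinct stable points.

## 3. Solving the planar problem exactly

Running times are measured in bit operations, and the proofs are in Appendix B.

**Theorem 3.** Let $\mu,\nu$ satisfy Assumption 1 and have rational coordinates. The rational number $\mathrm{CGW}_t(\mu,\nu)^2$ and an optimal permutation can be computed in deterministic polynomial time in the following cases:

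(a) $t\in[0,1/2]$ is a rational number given as part of the input;

(b) $t\in(1/2,0.55]$ is a fixed rational number.

The case $t=0$ solves a problem of affine registration. The product of the two canonical correlations of the matched sample $(x_i,y_{\sigma i})$ is invariant under all invertible affine maps of either cloud. It equals $|\det\Sigma^\sigma|$ times a factor independent of $\sigma$. Applying Theorem 3 to $\nu$ and to its mirror image gives the following.

**Corollary 1.** For two non-collinear clouds of $N$ rational points in the plane, a matching that maximizes the product of the canonical correlations can be found in polynomial time.

Below, $M\ge2$ is an integer of polynomial bit size such that $Mq(\Sigma^\sigma)\in\mathbb Z$ for all $\sigma$, and $|\alpha|,|\beta|\le M$ on $P$. The maximum $q^*$ is attained at a permutation, by Theorem 1 or by convexity of $q$. So any permutation with $q(\Sigma^\sigma)>q^*-1/M$ is optimal.

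### 3.1 Global optimization for a non-concave cost

Assume $-1<\kappa<0$. The two endpoints will follow by perturbation. For an angle $\theta$, put $\ell_\theta(\Sigma)=\operatorname{Re}(e^{-i\theta}\alpha_\Sigma)$ and

$$f(\theta)=\max\big\{\ell_\theta(\Sigma)^2+\kappa|\beta_\Sigma|^2:\ \Sigma\in P,\ \ell_\theta(\Sigma)\ge0\big\}.\tag{2}$$

Then $f>0$ by Lemma 1, and $\max f=q^*$. One assignment problem gives an upper bound on $f$ at one angle.

**Lemma 3.** If $q(Z)>0$, then $\sqrt{f(\arg\alpha_Z)}\le g(Z):=h(LZ)/\sqrt{q(Z)}$.

We move $Z$ along a path on which $g$ increases. The value of $g$ at the end of the path then bounds $f$ at every angle the path has swept.

> **Algorithm 1 (pursuit from the angle $\theta$).**
> 1. Compute a maximizer $\Sigma^\circ$ of (2), and set $Z\gets(\ell_\theta(\Sigma^\circ)e^{i\theta},\ \beta_{\Sigma^\circ})$.
> 2. While $Z$ is not stable, set $\Sigma\gets\Sigma^+(LZ)$, and move $Z$ along the segment $[Z,\Sigma]$ to the last point at which $\Sigma\in F(LZ)$.
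> 3. Return $Z$ and the arc swept by $\arg\alpha_Z$.

This is the counterclockwise version. The clockwise version uses $\Sigma^-$, and a sign test given in Appendix B.1 chooses between the two.

**Proposition 2.** Let $\mu,\nu$ be as in Theorem 3, let $\kappa\in(-1,0)$ be rational, and let $\theta$ be the argument of a given nonzero Gaussian integer. Algorithm 1 stops after at most $2N(N-1)+1$ iterations and runs in polynomial time. It returns a stable point $\Sigma$ and a closed arc from $\theta$ to $\arg\alpha_\Sigma$ on which $f\le q(\Sigma)$.

Every arc ends at one of at most $N(N-1)$ stable points, so bisection covers an exponentially fine grid of angles with few calls. A *grid angle* is the argument of a Gaussian integer on the boundary of $[-M^2,M^2]^2$. A *gap* is a connected component of the complement of the arcs found so far.

> **Algorithm 2 (exact solution, non-concave cost).**
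> 1. Run Algorithm 1 from $\theta=0$.
> 2. While some gap contains a grid angle, run Algorithm 1 from a median grid angle of that gap.
> 3. Return a permutation realizing the best stable point found.

### 3.2 Global optimization for a concave cost

Now let $\kappa>0$, so that $\|Z\|=\sqrt{q(Z)}$ is a Euclidean norm. By Theorem 2, there may be too many stable points to visit. We show instead that the *nearly optimal* region is small at every scale. Define

$$\Phi(Z)=2h(LZ)-q(Z)=\max_{\Sigma\in P}\big[q(\Sigma)-\|Z-\Sigma\|^2\big],\qquad \mathcal S_\delta=\{Z:\Phi(Z)\ge q^*-\delta^2\}.\tag{3}$$

**Proposition 3.** Fix $0<\kappa\le1/10$. Under Assumption 1, for every $\delta>0$ the set $\mathcal S_\delta$ is covered by $CN^2$ balls of radius $\delta$, where $C$ depends only on $\kappa$.

> **Algorithm 3 (exact solution, concave cost).** Start with the cube $[-M,M]^4$ in the real coordinates of $(\alpha,\beta)$, and repeat the following steps. Here $\delta$ is the $\|\cdot\|$-distance from the center of a current cube to its corners.
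> 1. Evaluate $\Phi$ at the centers of the current cubes, and let $Z$ be the best center.
> 2. If $\delta^2<1/M$, return a permutation optimal for $LZ$.
> 3. Discard the cubes whose center has value below $\Phi(Z)-\delta^2$. Split each remaining cube into 16.

This algorithm solves $O(N^2\log M)$ assignment problems.

*Remark.* The number $0.55$ enters only through Lemma 1. Suppose that the best Procrustes-Wasserstein alignment over $O(2)$ is achieved by a rotation. This means $\max_P|\beta|\le\max_P|\alpha|$, so $|\beta|^2\le q^*$ on $P$. For such pairs, the same proof gives Theorem 3(b) for every fixed rational $1/2<t<1/\sqrt2$.

## 4. Conclusion and discussion

For centered, equally weighted planar clouds, concavity of the cost is not needed for global optimization. The whole range $0\le t\le1/2$, including the $SL(2)$-invariant distance, can be solved exactly in polynomial time. Just above $1/2$ there can be superpolynomially many local minima, yet the global minimum remains computable up to $t=0.55$.

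We do not determine the complexity for $t>0.55$, for weights encoded in binary, or in dimension three. Proposition 1 uses the topology of the plane in an essential way. The running times depend on the bit size of the coordinates, and the algorithms have not been implemented.

## Appendix A. Proofs of Section 2

We repeatedly use a standard fact about polytopes. For small $s>0$, $F(A+sD)$ is the set of maximizers of $\langle D,\cdot\rangle$ on $F(A)$, and
$$h(A+sD)=h(A)+s\max_{F(A)}\langle D,\cdot\rangle.$$

### A.1 Proofs of Sections 2.1 and 2.2

#### Proof of Lemma 1

Let $(X,Y)$ and $(X',Y')$ be independent with law $\gamma\in\Pi(\mu,\nu)$. Put $\Xi=\frac12(X-X')(Y-Y')^T$, so that $\mathbb E\,\Xi=\Sigma^\gamma$.

Given an event $\mathcal E$, keep the two pairs on $\mathcal E$ and exchange $Y$ with $Y'$ otherwise. Then select one of the two pairs uniformly at random. This defines a coupling of $\mu$ and $\nu$. Since $\mathbb E[XY'^T]=\mathbb E[X'Y^T]=0$, its matrix is $\mathbb E[\Xi\mathbf 1_{\mathcal E}]$, which therefore lies in $P$.

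Take $\gamma=\mu\otimes\nu$ and $A\neq0$. The variable $\langle A,\Xi\rangle$ has mean zero, and it is not identically zero because neither cloud is collinear. So $h(A)\ge\mathbb E\langle A,\Xi\rangle_+>0$. Hence $0$ is interior.

For general $\gamma$, let $(\alpha_\theta,\beta_\theta)\in P$ come from the event $\{\operatorname{Re}(e^{-i\theta}\alpha_\Xi)>0\}$. As $\Xi$ has rank at most one, $|\alpha_\Xi|=|\beta_\Xi|$. For uniform $\theta$, the mean of $\operatorname{Re}(e^{-i\theta}\alpha_\theta)$ is thus $\mathbb E|\alpha_\Xi|/\pi\ge|\beta_{\Sigma^\gamma}|/\pi$, and the mean of $\beta_\theta$ is $\beta_{\Sigma^\gamma}/2$. Jensen's inequality gives the second assertion. ∎

#### Proof of Lemma 2

We have $\det(Av,Dv)=0$ for some $v\ne0$ exactly when some nontrivial combination $rA+sD$ is singular. We may therefore assume that all nontrivial combinations have positive determinant. It remains to identify the constant sign of $\det(Av,Dv)$.

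Multiply $\beta_A$ and $\beta_D$ by a factor decreasing from $1$ to $0$. The determinants stay positive, so the sign does not change. At the end, $\det(Av,Dv)=\operatorname{Im}(\bar\alpha_A\alpha_D)|v|^2$. ∎

#### An auxiliary result

Say that the clouds are *generic* if, within each cloud, the points are distinct and no three are collinear. For generic clouds, invertible $A$, and $\sigma$ optimal for $A$, define

$$\Theta(A,\sigma)=\sum_{i<j}\angle\big(x_i-x_j,\ A(y_{\sigma i}-y_{\sigma j})\big),$$

where $\angle(u,v)$ is the signed angle from $u$ to $v$. No transposition improves $\sigma$, so each term lies in $[-\pi/2,\pi/2]$.

**Lemma 4.** Let the clouds be generic and $A$ invertible. Let $\sigma,\tau$ be optimal for $A$, with $\sigma^{-1}\tau$ a single cycle of length $k\ge2$. There is $\varepsilon=\pm1$ such that

$$\varepsilon\big(\Theta(A,\tau)-\Theta(A,\sigma)\big)\ge\pi,\qquad \varepsilon\langle D,\Sigma^\tau-\Sigma^\sigma\rangle\le0\quad\text{for all }D\succ A .$$

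*Proof.* Replacing $y_j$ by $Ay_j$ and $D$ by $DA^{-1}$, we may assume $A=I$. By linear programming duality, there is a function $\varphi(x)=\max_j(x\cdot y_j-\psi_j)$ such that every pair used by an optimal permutation lies in
$$\mathcal G=\{(x,y):y\in\partial\varphi(x)\}.$$
The sections of $\mathcal G$ at fixed $x$ or at fixed $y$ are convex.

By Moreau's theorem [8], $(x,y)\mapsto z=x+y$ is a homeomorphism from $\mathcal G$ onto $\mathbb R^2$, and both components $x(z),y(z)$ of its inverse are gradients of convex functions. They are piecewise affine because $\varphi$ is polyhedral. On each piece, their derivatives $S$ and $I-S$ are therefore symmetric and positive semidefinite.

*A motion in $\mathcal G$.* Place particle $i$ at $(x_i,y_{\sigma i})$. In a first phase, move it linearly to $(x_i,y_{\tau i})$. In a second phase, move it linearly to $(x_{i'},y_{\tau i})$, where $i'=\sigma^{-1}\tau i$. This is the initial position of particle $i'$. The particles stay in $\mathcal G$. They never meet, because their $x$-coordinates are distinct in the first phase and their $y$-coordinates are distinct in the second.

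The $k$ moving particles together trace a closed polygon, which is simple. Indeed, segments of the same phase are disjoint. If the segment $\{x_i\}\times[y_{\sigma i},y_{\tau i}]$ meets the second-phase segment with $y=y_j$, then $j\in\{\sigma i,\tau i\}$ by genericity. The two segments are then consecutive and share only an endpoint.

Let $\Gamma$ be the image of this polygon in the $z$-plane. It is a Jordan curve. Let $\varepsilon=1$ if it is counterclockwise, and $\varepsilon=-1$ otherwise.

*The change of $\Theta$.* For a pair of particles, write $\Delta x,\Delta y,\Delta z$ for the differences of their coordinates. Let $\omega$ be the total change of $\arg\Delta z$ during the motion, summed over all pairs.

Since $\Delta x\cdot\Delta y\ge0$ on $\mathcal G$, the angle $\angle(\Delta x,\Delta z)$ lies in $(-\pi/2,\pi/2)$ whenever $\Delta x\neq0$. The same holds for $\angle(\Delta z,\Delta y)$ whenever $\Delta y\ne0$. Let $\Theta_1$ and $\Theta_2$ be the respective sums of these angles over all pairs. Then $\Theta=\Theta_1+\Theta_2$ at both $\sigma$ and $\tau$.

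In the first phase each $\Delta x$ is constant, and the configuration goes from $\sigma$ to $\tau$. This contributes $\Theta_1(\tau)-\Theta_1(\sigma)$ to $\omega$. In the second phase each $\Delta y$ is constant, and the unlabeled configuration returns to $\sigma$. This contributes $\Theta_2(\tau)-\Theta_2(\sigma)$. Thus
$$\omega=\Theta(I,\tau)-\Theta(I,\sigma).$$

Repeat the motion $k$ times, so that each moving particle travels once around $\Gamma$. A pair with exactly one moving particle contributes $0$ or $2\pi\varepsilon$. A pair of moving particles contributes $2\pi\varepsilon$. To see this, identify the closed region bounded by $\Gamma$ with a disc, and contract the loop of one particle radially to the center. No collision occurs during the contraction. Hence $\varepsilon k\omega\ge2\pi\binom k2$, which gives $\varepsilon\omega\ge\pi$.

*The change of cost.* We have
$$2N\langle D,\Sigma^\tau-\Sigma^\sigma\rangle=\sum_i x_i\cdot D(y_{\tau i}-y_{\sigma i})=\oint_\Gamma x\cdot D\,dy.$$
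On an affine piece, let $(e_1,e_2)$ be a positively oriented orthonormal eigenbasis of $S$, with eigenvalues $s_1,s_2\in[0,1]$. The exterior derivative of $x\cdot D\,dy$, evaluated on $(e_1,e_2)$, equals
$$Se_1\cdot D(I-S)e_2-Se_2\cdot D(I-S)e_1=-s_1(1-s_2)\det(e_2,De_2)-s_2(1-s_1)\det(e_1,De_1).$$
This is nonpositive when $I\prec D$. Stokes' theorem gives the second inequality. ∎

#### Proof of Proposition 1

*Step 1: a top vertex for generic clouds.* Let $A\prec D$ and $A\prec D'$. Among the permutations optimal for $A$, let $\sigma$ maximize $\langle D,\cdot\rangle$ and let $\tau$ maximize $\langle D',\cdot\rangle$. Write $\Sigma^\tau-\Sigma^\sigma=\sum_cE_c$, with one term for each cycle of $\sigma^{-1}\tau$.

The numbers $\langle A,E_c\rangle$ are nonpositive and sum to zero, so they all vanish. Thus applying any subset of the cycles to $\sigma$ preserves optimality for $A$. It follows that $\langle D,E_c\rangle\le0\le\langle D',E_c\rangle$, so the linear form $\langle\cdot,E_c\rangle$ vanishes somewhere on $[D,D']$. By Lemma 4, it does not change sign on the open cone $\{D'':A\prec D''\}$. Therefore $E_c=0$.

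So all $D\succ A$ have the same unique maximizer $\Sigma^+(A)$ on $F(A)$.

*Step 2: proof of (i).* The function $h$ depends continuously on the points, so we may assume the clouds generic. By Step 1,
$$h(A+D+sD')-h(A+sD')=\int_0^1\big\langle D,\Sigma^+(A+rD+sD')\big\rangle\,dr .$$
Fix $r$, and consider the integrand as a function of $s$. Slightly after $s$, the optimal face is the single point $\Sigma^+(A+rD+sD')$, so the integrand is unchanged. Slightly before $s$, the optimal face is contained in $F(A+rD+sD')$, so the integrand is not larger. The integrand is thus nondecreasing in $s$, which proves (i).

*Step 3: proof of (ii).* Let the clouds be arbitrary, and let $h_F$ be the support function of $F(A)$. For $D,D'\succ A$, apply (i) to $sD$ and $sD'$ with $s$ small. This gives $h_F(D+D')\ge h_F(D)+h_F(D')$. Hence any maximizer of $D+D'$ on $F(A)$ maximizes both $D$ and $D'$.

Choose $D'$ in the open cone so that its maximizer on $F(A)$ is unique, and call this maximizer $\Sigma^+(A)$. It maximizes every $D\succ A$. It does so uniquely, because the cone is open. Reflecting the first cloud reverses $\prec$ and yields $\Sigma^-(A)$. The last assertion of (ii) holds because $\mathcal K(A)$ is the dual cone.

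*Step 4: proof of (iii).* Two faces are disjoint exactly when no permutation is optimal for both costs. This persists under small perturbations of the points, so we may assume the clouds generic.

Let $A(s)$ be the path. On each segment, its direction $D$ satisfies $A(s)\prec D$. So $\det A(s)>0$ throughout, and $\arg\alpha_{A(s)}$ increases by Lemma 2.

Follow the path, keeping the current permutation $\sigma$ as long as it is optimal. When it is about to stop being optimal, switch to a permutation $\tau$ with $\Sigma^\tau=\Sigma^+(A(s))$, omitting the cycles with $E_c=0$. Each remaining cycle has $\langle D,E_c\rangle>0$, by uniqueness of the top vertex. Apply these cycles one at a time. By Lemma 4, each has $\varepsilon=-1$ and lowers $\Theta$ by at least $\pi$. The hypothesis forces at least $k$ switches.

Between switches, $\Theta$ changes by the total turning of the vectors $A(s)(y_j-y_l)$, $j<l$. This does not depend on $\sigma$. Since $|\beta_{A(s)}|<|\alpha_{A(s)}|$, the argument of $A(s)v$ stays within $\pi/2$ of that of $\alpha_{A(s)}v$. Each vector therefore turns by at most $T+\pi$ on any initial part of the path.

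Finally, $\Theta$ stays in an interval of length $\pi\binom N2$. So the number of switches is at most $\binom N2(T+2\pi)/\pi$, as claimed. ∎

### A.2 Proofs of Section 2.3

#### Proof of Theorem 1

Here $-1\le\kappa\le0$. For all matrices $Z$ and $E$,

$$\det LZ\ge q(Z),\qquad q(E)=\det E+2t|\beta_E|^2.\tag{4}$$

In particular, if $t>0$, $E\neq0$ and $\det E\ge0$, then $q(E)>0$.

(a) A stable point is nonzero by Lemma 1, so $q(\Sigma)>B(\Sigma,0)=0$. Two distinct stable points satisfy

$$B(\Sigma,\Sigma')<\min\big(q(\Sigma),q(\Sigma')\big)\le\sqrt{q(\Sigma)q(\Sigma')}.\tag{5}$$

Associate with $\Sigma=(\alpha,\beta)$ the angle $\theta=\arg\alpha$ and the point
$$p=\frac1{|\alpha|}\Big(\sqrt{|\kappa|}\,\beta,\ \sqrt{q(\Sigma)}\Big)$$
of the open upper unit hemisphere in $\mathbb C\times\mathbb R$. Then
$$B(\Sigma,\Sigma')-\sqrt{q(\Sigma)q(\Sigma')}=|\alpha||\alpha'|\big(\cos(\theta-\theta')-p\cdot p'\big).$$
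So (5) says that the spherical distance from $p$ to $p'$ is smaller than the circular distance from $\theta$ to $\theta'$.

Suppose there are $k\ge2$ stable points. Order them by angle, and join consecutive points $p$ by great circle arcs. This gives a closed curve $\theta\mapsto p(\theta)$ in the open hemisphere, with speed less than $1$. Let $w(\theta)$ be its complex component, and put
$$A(\theta)=\big(e^{i\theta},\,-\sqrt{|\kappa|}\,w(\theta)\big).$$
This loop passes through $L\Sigma/|\alpha_\Sigma|$ for each stable $\Sigma$, and $\det A(\theta)>0$. On each closed smooth piece, and for $s\neq0$,
$$\det(rA+s\dot A)\ge r^2+s^2-|rp+s\dot p|^2=s^2(1-|\dot p|^2)>0 .$$
By Lemma 2, $A\prec\dot A$. By compactness, a sufficiently fine subdivision of the loop is a $\prec$-chain. We take one that includes the $k$ stable angles, and go around it $m$ times. Proposition 1(iii) gives $mk\le N(N-1)(1+m)$. Letting $m\to\infty$ proves (a).

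(b) Let $\Sigma=\Sigma^\gamma$. Every segment of $P$ starting at $\Sigma$ lifts to a segment of couplings starting at $\gamma$. So $\Sigma$ is a local maximum of $q$ on each such segment, and in particular $\Sigma\in F(L\Sigma)$.

If $L\Sigma=0$, then $q$ would increase along a segment towards any point where $q>0$. Hence $L\Sigma\ne0$, and $q(\Sigma)=h(L\Sigma)>0$. By (4), Proposition 1(ii) applies to $L\Sigma$.

For $E=\Sigma^\pm(L\Sigma)-\Sigma$ we have $B(\Sigma,E)=0$ and $\det E\ge0$. Thus
$$q(\Sigma+sE)=q(\Sigma)+s^2q(E),\qquad q(E)\ge0.$$
Local maximality forces $q(E)=0$, so the vertex $\Sigma^+(L\Sigma)$ has the same value as $\Sigma$. If $t>0$, it also forces $E=0$. The top and bottom of $F(L\Sigma)$ then coincide, so $F(L\Sigma)=\{\Sigma\}$.

(c) Let the $x_i$ be the $N$-th roots of unity. Let the $y_j$ be $0$ and the $(N-1)$-th roots of unity. If $\zeta^N=\eta^{N-1}=1$, the map $(\alpha,\beta)\mapsto(\zeta\bar\eta\alpha,\zeta\eta\beta)$ preserves $P$ and $q$. The product $\zeta\bar\eta$ takes $N(N-1)$ values, and a global maximizer has $\alpha\neq0$. This gives $N(N-1)$ global maximizers, all stable by (b). ∎

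#### Proof of Theorem 2

We adapt the parametric shortest path construction of Carstensen [9] and Mulmuley and Shah [10], planarized as by Gajjar and Radhakrishnan [11]. The additional property we need is the identity $u(p_\lambda)=\lambda$ below.

**Lemma 5.** Let $n=2^m$. There is a plane directed graph of size $n^{O(1)}$, with all arcs drawn from left to right, that has the following property. It has a source, a sink, real arc weights $c$ and $u$, and a set $\Lambda$ of $n^m$ real numbers. For each $\lambda\in\Lambda$, a unique source-sink path $p_\lambda$ minimizes $c-\lambda u$, and $u(p_\lambda)=\lambda$.

*Proof.* By induction on $l$, we build for every $b\ge1$ a graph $G_l(b)$ in a vertical strip. It has entries at heights $0,\dots,b-1$ on the left and exits at integer heights on the right. It carries three weights $(c,u,e)$ and a set $\Lambda$ of $n^l$ parameters. For every $\lambda\in\Lambda$ and every entry $i$, we require that:

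- a unique path $p_{\lambda,i}$ from $i$ to the exits minimizes $c-\lambda u$;
- this path ends at height $i+r_\lambda$, where $0\le r_\lambda\le(2^l-1)n$;
- $u(p_{\lambda,i})=\lambda$, and neither $c(p_{\lambda,i})$ nor $e(p_{\lambda,i})-i\lambda$ depends on $i$.

For $l=0$, take horizontal arcs, zero weights and $\Lambda=\{0\}$.

For the inductive step, place two copies of $G_{l-1}(b+2^{l-1}n)$ side by side. In the first, keep only the paths $p_{\lambda,i}$ with $i<b$. Across a strip of width one, join each remaining exit $j$ of the first copy to the entries $j+r$ of the second, for $0\le r<n$, by straight segments. For small $s>0$, define the new weights as follows:

- on the first copy, $(c/2-se,\ u/2,\ e)$;
- on the segment from $j$ to $j+r$, $(s^2r^2/2,\ sr,\ sjr)$;
- on the second copy, $(c/2+se,\ u/2,\ 0)$.

Make each crossing a vertex, and divide the weights of each segment in proportion to horizontal length. The new parameters are $\lambda'=\lambda+sr_0$, with $\lambda\in\Lambda$ and $0\le r_0<n$. They are distinct for small $s$.

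At $s=0$, the optimal cost in the second copy is the same from every entry. So for small $s$, an optimal path from $i$ at parameter $\lambda'$ has three parts. It follows $p_{\lambda,i}$, crosses the middle strip from $j=i+r_\lambda$ to some $j+r$, and then follows $p_{\lambda,j+r}$.

Let $\varrho$ be its slope in the middle strip, so that $\int_0^1\varrho=r$. Up to a term depending only on $\lambda'$, its cost is
$$s\lambda r+\int_0^1\Big(\frac{s^2\varrho^2}2-\lambda's\varrho\Big)=s^2\int_0^1\Big(\frac{\varrho^2}2-r_0\varrho\Big).$$
The unique minimizer is $\varrho\equiv r_0$, and its cost does not depend on $i$. This path ends at height $i+2r_\lambda+r_0$. Its $u$-weight is $\lambda+sr_0=\lambda'$. Its $e$-weight is $i\lambda'$ plus a term independent of $i$. This completes the induction.

The graph $G_m(1)$ has fewer than $n$ middle strips, each with at most $n^3$ segments, so its size is $n^{O(1)}$. Join its exits to a sink by arcs of weight zero. ∎

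*From paths to matchings in $\mathbb Z^2$.* Delete the vertices that lie on no source-sink path. Using binary trees of arcs of weight zero, reduce all in-degrees and out-degrees to at most two.

Replace each vertex $v$ by an edge $v^{\rm in}v^{\rm out}$, keeping only $v^{\rm out}$ for the source and only $v^{\rm in}$ for the sink. Replace each arc $vw$ by an edge $v^{\rm out}w^{\rm in}$. The result is a planar bipartite graph of maximum degree three. Since the directed graph is acyclic, perfect matchings correspond bijectively to source-sink paths.

A planar graph of maximum degree three can be drawn on a grid of polynomial size, with its edges along internally disjoint lattice paths [12]. Magnify such a drawing by $20$. Move each vertex of the second color class by one unit along one of its edges. At a T-junction, move it along the bar and insert a jog in the stem.

We obtain an induced subgraph $H$ of $\mathbb Z^2$ in which each original edge has become a path of odd length. Its perfect matchings still correspond to source-sink paths.

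*The point clouds.* Let $R$ be the matrix exchanging the two coordinates, so that $R=(0,i)$ in the notation of Section 2.1. Translate $H$ so that its four images under $\pm I,\pm R$ are far apart. The sites of these four copies with even coordinate sum form the first cloud, and the other sites form the second. Add to both clouds four distant anchors $\pm(\rho,\rho)$ and $\pm(\rho',-\rho')$. Assumption 1 holds, and $N=n^{O(1)}$.

The permutations optimal for $I$ are those minimizing $\sum_i|x_i-y_{\sigma i}|^2$. They fix the anchors and use a perfect matching in each copy of $H$. So they correspond to quadruples of paths $(p_1,\dots,p_4)$. After small perturbations of the points and of $I$, every optimal permutation is still of this form.

Put
$$\mathsf a=\sum_i x_i\cdot y_{\sigma i},\qquad \mathsf b=\sum_i x_i\cdot Ry_{\sigma i}.$$
Every lattice edge $d$ has $d\cdot d=1$ and $d\cdot Rd=0$. By polarization, $\mathsf a$ and $\mathsf b$ are therefore the same for all these permutations. The anchors contribute $4(\rho^2+\rho'^2)$ to $\mathsf a$ and $4(\rho^2-\rho'^2)$ to $\mathsf b$. Choose them so that $\mathsf b=0$ and $\mathsf a=\mathsf a_0>0$.

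*Encoding the weights.* For each arc, choose a point $x$ of the first cloud inside a straight part of the lattice path representing it. The point $x$ is matched to one neighbor if the arc is used, and to the opposite neighbor otherwise. Let $d$ be the difference of these two neighbors.

Moving $x$ by a vector $v$ changes $(\mathsf a,\mathsf b)$ by a constant, plus $(v\cdot d,\ v\cdot Rd)$ if the arc is used. The vectors $d$ and $Rd$ are independent, so this last pair can be prescribed freely. Make these moves symmetrically in the four copies, and cancel the constants by adjusting $\rho$ and $\rho'$. For small $\eta>0$, displacements of size $O(\eta)$ then achieve
$$\mathsf a=\mathsf a_0\Big(1-\frac{\kappa\eta^2}4\sum_{l=1}^4c(p_l)\Big),\qquad \mathsf b=\mathsf a_0\,\frac\eta4\sum_{l=1}^4u(p_l).$$
By symmetry, the clouds remain centered. For bounded $\lambda$ and small $\eta$, being optimal for $I+\kappa\eta\lambda R$ now means minimizing $\sum_l(c-\lambda u)(p_l)$. Here we use $\kappa>0$.

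*Stability.* For $\lambda\in\Lambda$, let $\sigma_\lambda$ use $p_\lambda$ in all four copies. Its matrix $\Sigma$ commutes with $R$, so $\Sigma=(\mathsf aI+\mathsf bR)/(2N)$. Thus $L\Sigma$ is a positive multiple of
$$I+\kappa\eta\lambda'R,\qquad\lambda'=\frac{\lambda}{1-\kappa\eta^2c(p_\lambda)} .$$
As $\eta\to0$ we have $\lambda'\to\lambda$. So for small $\eta$, $\sigma_\lambda$ is the unique optimal permutation for $L\Sigma$. Hence $\Sigma$ is stable, and $\sigma_\lambda$ is a strict local minimizer of (1).

Different values of $\lambda$ give different values of $\mathsf b$. We obtain $n^{\log_2n}\ge N^{c\log N}$ distinct stable points. ∎

## Appendix B. Proofs of Section 3

### B.1 Proofs of Section 3.1

Until the proof of Theorem 3(a), we assume $-1<\kappa<0$.

#### Proof of Lemma 3

Let $\theta=\arg\alpha_Z$, and let $\Sigma$ attain $f(\theta)$. Then
$$h(LZ)\ge B(Z,\Sigma)\ge|\alpha_Z|\,\ell_\theta(\Sigma)-|\kappa||\beta_Z||\beta_\Sigma|\ge\sqrt{q(Z)f(\theta)} .$$
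The last step is the inequality $ac-bd\ge\sqrt{(a^2-b^2)(c^2-d^2)}$, valid for $a\ge b\ge0$ and $c\ge d\ge0$. ∎

#### Computing the starting point

**Lemma 6.** For rational data and $\theta=\arg a$, with $a\neq0$ a Gaussian integer, a rational maximizer of (2) can be computed in polynomial time.

*Proof.* Associate with $\Sigma\in P$ the pair $(\ell,w)=(\ell_\theta(\Sigma),\sqrt{|\kappa|}\beta_\Sigma)$. Let $(\ell^\circ,w^\circ)$ come from a maximizer of (2), so that $\ell^\circ>|w^\circ|$. For $r>0$, let $(\ell,w)$ come from a maximizer on $P$ of the concave function $2r\ell-|w|^2$.

The two first-order conditions give
$$\ell^\circ(\ell-\ell^\circ)\le w^\circ\cdot(w-w^\circ),\qquad r(\ell^\circ-\ell)\le w\cdot(w^\circ-w).\tag{6}$$
Adding them yields $|w-w^\circ|^2\le(r-\ell^\circ)(\ell-\ell^\circ)$. Testing the second first-order condition against the point $(\epsilon e^{i\theta},0)\in P$, for small $\epsilon>0$, also gives $|w|^2<r\ell$.

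We claim that $\ell-r$ has the same sign as $\ell^\circ-r$.

- If $r=\ell^\circ$, then $w=w^\circ$, and (6) gives $\ell=\ell^\circ$.
- If $\ell^\circ<r\le\ell$, then $|w-w^\circ|\le\ell-\ell^\circ$. The first inequality in (6) gives $\ell^\circ\le|w^\circ|$, a contradiction.
- If $\ell\le r<\ell^\circ$, then $|w-w^\circ|\le\ell^\circ-\ell$. The second inequality in (6) gives $r\le|w|$, contradicting $|w|^2<r\ell\le r^2$.

When $r/|a|$ is rational, the concave maximization is a convex quadratic program with rational data over the doubly stochastic matrices. Such programs can be solved exactly in polynomial time [13]. We can therefore compare $\ell^\circ/|a|$ with any positive rational number.

A rational quadratic program over a polytope has a rational optimizer of polynomial size, whether or not it is convex [14]. Applying this to (2), we see that $\ell^\circ/|a|$ is a rational number of polynomial size. Bisection followed by continued fraction rounding recovers it. Solving the convex program at $r=\ell^\circ$ then gives a maximizer of (2). ∎

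#### Proof of Proposition 2

*Forward points.* For $q(Z)>0$, put $\xi_Z=(i\alpha_Z,0)$ and
$$\mathcal C(Z)=\{V:\ B(Z,V)=0,\ q(V)>0,\ B(\xi_Z,V)>0\}.$$
The form $q$ has signature $(2,2)$, so it has signature $(1,2)$ on the $B$-orthogonal complement of $Z$. The set $\mathcal C(Z)$ is the half of the open Lorentz cone in this complement that contains $\xi_Z$. In particular, it is convex.

Note that $B(\xi_Z,V)=\operatorname{Im}(\bar\alpha_Z\alpha_V)$. Therefore $\Sigma\in\mathbb RZ+\mathcal C(Z)$ if and only if

$$\operatorname{Im}(\bar\alpha_Z\alpha_\Sigma)>0\quad\text{and}\quad q\text{ is positive definite on }\operatorname{span}(Z,\Sigma).\tag{7}$$

By (4) and Lemma 2, condition (7) implies $LZ\prec L\Sigma$. In particular, $LZ\prec L\xi_Z$. Proposition 1(ii) and (4) now give

$$\Sigma^+(LZ)-\Sigma\in\mathcal C(Z)\cup\{0\}\qquad\text{for all }\Sigma\in F(LZ).\tag{8}$$

Call $Z$ *forward* if $q(Z)>0$ and $\Sigma^+(LZ)\in\mathbb RZ+\mathcal C(Z)$.

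*The start.* The initial point satisfies $q(Z)=f(\theta)>0$. The first-order condition for (2) says that $\Sigma^\circ\in F(LZ)$. Moreover, $\Sigma^\circ=Z+c\,\xi_Z$ for some real $c$. There are three cases.

- If $c>0$, or if $c=0$ and $\Sigma^+(LZ)\ne Z$, then $Z$ is forward by (8).
- Otherwise, suppose that $c<0$, or that $c=0$ and $\Sigma^-(LZ)\neq Z$. Conjugating both clouds changes the sign of $c$ and exchanges top and bottom, which leads to the first case. This is the clockwise version of the algorithm.
- In the remaining case $F(LZ)=\{Z\}$. So $Z$ is stable, and the arc is the single angle $\theta$.

*One iteration.* Let $Z$ be forward, and put $\Sigma=\Sigma^+(LZ)$ and $Z_s=(1-s)Z+s\Sigma$. Since $LZ\prec L\Sigma$, we have $F(LZ_s)=\{\Sigma\}$ for small $s>0$. Let $\bar s\in(0,1]$ be maximal with $\Sigma\in F(LZ_{\bar s})$, and put $Z'=Z_{\bar s}$.

Suppose $\bar s<1$. Then the pair $(Z',\Sigma)$ satisfies (7), so $Z'$ is forward by (8). Also $\Sigma^+(LZ')\ne\Sigma$, since otherwise $\Sigma$ would stay optimal beyond $\bar s$.

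Suppose $\bar s=1$. Then $Z'=\Sigma\in F(L\Sigma)$. The point $\Sigma$ maximizes $\langle LZ,\cdot\rangle$, and $L\Sigma\prec-LZ$. So $\Sigma=\Sigma^-(L\Sigma)$. If also $\Sigma^+(L\Sigma)=\Sigma$, then $\Sigma$ is stable. Otherwise $Z'$ is forward, by (8).

In all cases $LZ\prec LZ'$. Unless the algorithm stops, the next iteration starts at a forward point and pursues a different vertex.

*The certificate.* The form $q$ is Euclidean on $\operatorname{span}(Z,\Sigma)$. Let $\phi_s$ be the angle between $Z_s$ and $\Sigma$ for this structure. For $0\le s\le\bar s$,
$$g(Z_s)=\frac{B(Z_s,\Sigma)}{\sqrt{q(Z_s)}}=\sqrt{q(\Sigma)}\,\cos\phi_s .$$
Thus $g$ increases along the path. At a stable endpoint $\Sigma$, it equals $\sqrt{q(\Sigma)}$. Lemma 3 gives the required bound on the swept arc.

*The number of iterations.* For $s<\bar s$ we have $g(Z_s)<\sqrt{q^*}$. By Lemma 3, the path does not meet an angle maximizing $f$ before its end. Its total angle is therefore at most $2\pi$.

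Choose in each iteration a point where the optimal face is the single pursued vertex. Proposition 1(iii) then bounds the number of iterations by $2N(N-1)+1$.

*Bit size.* The vertex $\Sigma^+(LZ)$, together with a permutation realizing it, is found by maximizing $\langle LZ,\cdot\rangle$ and then $\langle\xi_Z,\cdot\rangle$ lexicographically. The bottom vertex is found in the same way. The number $\bar s$ is the value of a linear program in $s$ and the dual variables of the assignment problem.

If $\bar s=1$, then $Z'$ is a vertex of $P$. If $\bar s<1$, put $E=\Sigma^+(LZ')-\Sigma$. The affine function $s\mapsto B(Z_s,E)$ is negative for small $s>0$ and vanishes at $\bar s$. Hence $Z'$ is a positive multiple of
$$B(\Sigma,E)\,Z-B(Z,E)\,\Sigma .$$
Rescaling a forward point does not change the rays visited afterwards, so we store this multiple. It is the image of $Z$ under a rational linear map whose bit size is bounded in terms of the input alone. Bit sizes therefore grow additively, and remain polynomial. ∎

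#### Proof of Theorem 3(a)

Suppose first that $\kappa\in\{-1,0\}$. Move $\kappa$ into $(-1,0)$ by $1/(2M^3)$. This changes the difference between the values of any two permutations by at most $1/(2M)$. A permutation optimal for the new $\kappa$ is thus a best permutation for the old one, and it is optimal among all couplings by Theorem 1(b). We may therefore assume $-1<\kappa<0$, with $M$ chosen accordingly.

*Correctness of Algorithm 2.* Let $q(\Sigma^*)=q^*$. Some grid angle $\theta$ is within $M^{-2}$ of $\arg\alpha_{\Sigma^*}$. Then
$$f(\theta)\ge q^*-|\alpha_{\Sigma^*}|^2M^{-4}>q^*-1/M .$$
At termination, $\theta$ lies in one of the arcs. By Proposition 2, the stable point of that arc has value above $q^*-1/M$. It is therefore optimal.

*The number of calls.* Consider a call from a median grid angle of a gap.

If the returned arc lies inside the gap, its stable point is new, because the angles of earlier stable points are already covered. The gap splits in two. By Theorem 1(a), this happens at most $N(N-1)$ times.

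Otherwise, the arc covers all of the gap on one side of the median. No gap splits, and the number of grid angles in this gap is at least halved.

Consider the sum, over all gaps, of the binary lengths of their numbers of grid angles. It starts at $O(\log M)$. A call of the first kind raises it by $O(\log M)$, and a call of the second kind lowers it by at least one. So there are $O(N^2\log M)$ calls, each taking polynomial time. Formula (1) gives the squared distance. ∎

### B.2 Proofs of Section 3.2

#### Proof of Proposition 3

We follow the familiar argument that compares two maximizers of a supermodular function with their join and meet [15]. Throughout, orthogonality and duality refer to the inner product $B$.

Rescale so that $q^*=1$. Put $c=(\pi^{-2}+\kappa/4)^{-1}$ and
$$\mathcal Z=\{Z:\ \|Z\|=1,\ |\beta_Z|^2\le c\}.$$
This compact set depends only on $\kappa$. By (3), if $Z\in\mathcal S_\delta$ and $\Sigma\in F(LZ)$, then

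$$\|Z-\Sigma\|\le\delta,\qquad 1-\delta^2\le q(\Sigma)\le1.\tag{9}$$

By Lemma 1, increasing $|\alpha_\Sigma|$ by at most $\delta$ moves $\Sigma$ into $\mathcal Z$. Hence $\mathcal S_\delta$ lies within $2\delta$ of $\mathcal Z$.

*Step 1: the cone $\mathcal K$ is acute.* For $Z\in\mathcal Z$, put $\mathcal D(Z)=\{V:LZ\prec LV\}$ and $\mathcal K=\mathcal K(LZ)$. The ratio $k=\kappa|\beta_Z|/|\alpha_Z|$ satisfies
$$k^2\le\frac{\kappa^2c}{1-\kappa c}=\frac{\kappa^2}{\pi^{-2}-3\kappa/4}<0.39 .$$
In particular, $\det LZ>0$ and $1-2k^2>\kappa$. This is the only use of the bound $\kappa\le1/10$. With $c=1$, the same two conclusions hold for $\kappa<\sqrt2-1$, which justifies the remark in Section 3.2.

For $|v|=1$, the generator $E_v$ of $\mathcal K$ has
$$\alpha_{E_v}=\tfrac i2(\alpha_Z+\kappa\beta_Z\bar v^2),\qquad|\beta_{E_v}|=|\alpha_{E_v}|.$$
The arguments of any two of these numbers $\alpha_{E_v}$ differ by at most $2\arcsin k$. Therefore
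$$B(E_v,E_{v'})\ge|\alpha_{E_v}||\alpha_{E_{v'}}|\,(1-2k^2-\kappa)>0 .$$
Thus $\mathcal K\setminus\{0\}\subset\mathcal D(Z)$. Note that $\mathcal D(Z)$ is the interior of the dual cone $\mathcal K^*$.

*Step 2: a short join.* Let $\|W\|=1$, with $W\notin\mathcal D(Z)$ and $-W\notin\mathcal D(Z)$. We claim that some $U$ with $\|U\|<1$ satisfies $U\pm W\in\mathcal D(Z)$. It suffices to obtain $U\pm W\in\mathcal K^*$, since we can then add a small element of $\mathcal D(Z)$ to $U$.

Moreau's decomposition [8] gives $W=V-E$, with $V\in\mathcal K^*$, $E\in\mathcal K$ and $B(V,E)=0$. By Step 1, $V\neq0$.

If $E\neq0$, take $U=(1-2\epsilon)V+E$. Then $U+W=2(1-\epsilon)V$ and $U-W=2(E-\epsilon V)$. For small $\epsilon>0$, both lie in $\mathcal K^*$ by Step 1, and $\|U\|<1$.

If $E=0$, then $W\in\mathcal K^*$, and $W\notin\mathcal K$ by Step 1. So some $V'\in\mathcal K^*$ has $B(W,V')<0$. Take $U=W+\epsilon V'$ with $\epsilon>0$ small.

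*Step 3: uniformity.* The relation $\prec$ is open, and the set of pairs $(Z,W)$ with $Z\in\mathcal Z$ and $\|W\|=1$ is compact. So there is $\rho\in(0,1)$, depending only on $\kappa$, such that each of these pairs satisfies one of the following:

- (α) one of $\pm W$ belongs to $\mathcal D(Z')$ for all $Z'$ with $\|Z'-Z\|\le\rho$;
- (β) some $U$ with $\|U\|^2\le1-\rho$ satisfies $U\pm W\in\mathcal D(Z')$ for all such $Z'$.

We also take $\rho$ so small that, on each of these balls, $\det LZ'>0$ and $\arg\alpha_{Z'}$ varies by less than $\pi/2$.

*Step 4: counting.* If $\delta>\rho/8$, the proposition is immediate, because $\mathcal S_\delta$ lies in the ball of radius $1+\delta$. Otherwise, $\mathcal S_\delta$ is covered by boundedly many balls of radius $\rho/2$ with centers in $\mathcal Z$. Fix one of them, with center $Z$.

Take two points $Z_0\pm sW$ of $\mathcal S_\delta$ in this ball, with $\|W\|=1$ and $s>0$. Suppose that (β) holds for $(Z,W)$. The parallelogram with vertices $Z_0\pm sW$ and $Z_0\pm sU$ lies within $\rho$ of $Z$. Applying Proposition 1(i) to its image under $L$ gives
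$$\begin{aligned}2&\ge\Phi(Z_0+sU)+\Phi(Z_0-sU)\\&\ge\Phi(Z_0+sW)+\Phi(Z_0-sW)+2s^2(1-\|U\|^2)\\&\ge2-2\delta^2+2\rho s^2 .\end{aligned}$$
Hence $s\le\delta/\sqrt\rho$.

Now let $Z_1,Z_2$ be points of $\mathcal S_\delta$ in the ball, at distance greater than $2\delta/\sqrt\rho$. Then (α) must hold for their direction, so $LZ_1\prec LZ_2$ or $LZ_2\prec LZ_1$. By (9), the faces $F(LZ_1)$ and $F(LZ_2)$ are disjoint.

Take any family of points of $\mathcal S_\delta$ in the ball with this separation, and order it by $\arg\alpha$. By Lemma 2, its image under $L$ is a $\prec$-chain with $T<\pi/2$. By Proposition 1(iii), it has at most $2N^2$ points.

A maximal such family covers the part of $\mathcal S_\delta$ in this ball by balls of radius $2\delta/\sqrt\rho$. Each of those is covered by boundedly many balls of radius $\delta$. ∎

#### Proof of Theorem 3(b)

Let $q(\Sigma^*)=q^*$. By (3), the center of a current cube containing $\Sigma^*$ has value at least $q^*-\delta^2$. Since $\Phi\le q^*$ everywhere, Algorithm 3 never discards this cube.

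It follows that the best center has value at least $q^*-\delta^2$, and that all retained centers lie in $\mathcal S_{\sqrt2\delta}$. Distinct centers are separated by a multiple of $\delta$ that depends only on $\kappa$. By Proposition 3, only $O(N^2)$ cubes are retained in each round.

There are $O(\log M)$ rounds. Each evaluation of $\Phi$ is an assignment problem with rational data of polynomial size. The returned permutation satisfies
$$q(\Sigma^\sigma)\ge\Phi(Z)\ge q^*-\delta^2>q^*-1/M ,$$
so it is optimal. Formula (1) gives the squared distance. ∎
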